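\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalize,nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem*{remark}{Remark}
\crefname{property}{Property}{Properties}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}[1]{\mathbb{E}[ #1 ]}
\newcommand{\Prb}[1]{\mathbb{P}[ #1 ]}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\Div}{\mathcal{A}_1}
\newcommand{\Halt}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}

\title{Divergence of Stochastic Gradient Descent on\\ Coercive Polynomial Objectives Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

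\begin{abstract}
Stochastic gradient descent (SGD) can diverge on a coercive objective once one drops either global smoothness or the usual growth bound on the noise. Patel and Zhang asked for general conditions under which divergence has probability zero. We prove that no algorithm decides this property from the problem, the initial point and the learning rates, even for finite sums of polynomials. Either relaxation is enough by itself. First, the question is undecidable for losses of degree at most three whose average is $\frac12\norm{\theta}^2$. This holds for every initial point in the unit ball and every nonincreasing Robbins--Monro schedule that starts at or below $1/2$ and never drops by more than half in one step. Second, there are two positive definite homogeneous polynomials in seven variables on which SGD runs any randomized program, given a suitable initial point and slowly vanishing learning rates. The iterates converge to the minimizer if the program halts, and they diverge otherwise. Finally, for coercive polynomial problems with rational data and power-law Robbins--Monro learning rates, almost sure stability is $\Pi^0_2$-complete.
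\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is the standard method for the problem
\begin{equation}
\min_{\theta\in\R^p} F(\theta), \qquad F(\theta)=\E{f(\theta,X)},
\end{equation}
where $X$ is a random sample. We write $\dot F$ and $\dot f$ for gradients in $\theta$. The classical theory assumes that $\dot F$ is globally Lipschitz and limits the growth of $\E{\norm{\dot f(\theta,X)}^2}$. Both assumptions fail for many simple models. \citet{patel2021} replace them by local H\"older continuity and a locally bounded second moment. The price is that the iterates $\{\theta_k\}$ may fall in the event
\begin{equation}
\Div=\Big\{\liminf_{k\to\infty}\norm{\theta_k}=\infty\Big\},
\end{equation}
even if $F$ is coercive. We call SGD \emph{stable} if $\Prb{\Div}=0$. The main problem left open by \citet{patel2021} is to find general conditions for stability. Four lines of work bear on this problem.

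\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item \citet[Theorem 3]{patel2021} obtain stability for coercive $F$ when $\dot F$ is globally H\"older continuous and the noise satisfies the expected smoothness condition of \citet{khaled2023}. \citet{patel2022} give a weaker joint condition on the local H\"older constant and the noise. \citet{wang2022} prove moment bounds under smoothness and dissipativity. All of these conditions are only sufficient.
\item \citet{asi2019} and \citet{mai2021} show that gradient steps can blow up on objectives of superquadratic growth. \citet{berahas2024} construct a function with a locally Lipschitz gradient on which gradient descent with diminishing steps diverges.
\item Undecidability is known for dynamics that can be designed freely. Examples are products of matrices \citep{blondel2000}, piecewise affine maps \citep{blondel2001}, and analytic maps and polynomial differential equations \citep{graca2008}. These constructions do not apply to SGD, whose updates are gradients, are scaled by a vanishing learning rate, and average to a descent direction of one coercive function.
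\item Learning dynamics are known to have computational power. Online gradient descent can encode polynomial-space computations \citep{chatziafratis2019}, SGD on designed networks can emulate polynomial-time learning algorithms \citep{abbe2020}, and replicator dynamics in games is Turing complete \citep{andrade2023}. These works do not address the stability of SGD.
\end{enumerate}

We ask whether the sufficient conditions can be completed to a criterion. Polynomial losses are the natural test case. For them, convexity, coercivity, global smoothness and expected smoothness are all decidable by the procedure of \citet{tarski1951}, so any obstruction has to come from the dynamics.

\subsection*{Contributions}

We show that there is no effective criterion, and that each of the two relaxations in \citet{patel2021} rules one out by itself. All of our results concern finite sums of polynomials with rational coefficients.

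\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item \emph{General noise.} Stability is undecidable for losses of degree at most three, in a fixed dimension, with $F(\theta)=\frac12\norm{\theta}^2$. In our instances the answer is the same for all initial points in the unit ball and all learning rates satisfying \cref{P1,P2,P3}, however small. Degree three is the least possible. Moreover, every sound and mechanically checkable notion of a stability certificate misses some stable instance. See \cref{theorem-noise,corollary-certificates}.
\item \emph{Local smoothness.} SGD on two fixed positive definite forms in seven variables runs any randomized program. The program is encoded by a ball of initial points, and the learning rates must vary slowly. If they also vanish, then the iterates converge when the program halts and diverge when it does not. These problems satisfy expected smoothness. Even without noise, convergence of gradient descent from a given rational point is undecidable for one fixed polynomial and the learning rates $(k+1)^{-a}$, for each rational $a\in[0,1]$. See \cref{theorem-universal,corollary-gd}.
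\item \emph{Exact complexity.} For coercive objectives, rational initial points and power-law Robbins--Monro learning rates, stability is $\Pi^0_2$-complete, and hence strictly harder than the halting problem. The possible probabilities of staying bounded are exactly the lower semicomputable numbers in $[0,1]$. See \cref{theorem-complexity}.
\end{enumerate}

To our knowledge, these are the first undecidability results for the stability of SGD or gradient descent on polynomial losses.

\subsection*{Organization}

\Cref{section-sgd} specifies the procedure and the facts from computability that we use. \Cref{section-noise} treats general noise, \cref{section-smoothness} treats local smoothness, and \cref{section-complexity} determines the exact complexity. \Cref{section-conclusion} discusses limitations. The appendices contain the supporting lemmas and their proofs.

\section{Stochastic Gradient Descent}\label{section-sgd}

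Throughout, $\N=\{1,2,\ldots\}$, $\norm{\cdot}$ is the Euclidean norm or its operator norm, and a prime denotes transposition. A \emph{polynomial problem} is a list $f(\cdot,0),\ldots,f(\cdot,N-1)$ of polynomials on $\R^p$ with rational coefficients. Its objective $F$ is their average. From a given $\theta_0$, SGD generates
\begin{equation}\label{eqn-sgd}
\theta_{k+1}=\theta_k-\gamma_k\dot f(\theta_k,X_{k+1}),
\end{equation}
where $X_1,X_2,\ldots$ are independent and uniform on $\{0,\ldots,N-1\}$. Scalar learning rates are a special case of the matrix-valued ones in \citet{patel2021}, so our negative results also apply to that setting.

The first two properties below are the Robbins--Monro conditions for a monotone schedule. The third is used only in \cref{section-noise}.

\begin{property}\label{P1}
$\{\gamma_k\}$ is positive and nonincreasing, and $\sum_k\gamma_k=\infty$.
\end{property}
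\begin{property}\label{P2}
$\sum_k\gamma_k^2<\infty$.
\end{property}
\begin{property}\label{P3}
$\gamma_0\le 1/2$, and $\gamma_{k+1}\ge\gamma_k/2$ for all $k$.
\end{property}

For example, the power-law schedule
\begin{equation}\label{eqn-power}
\gamma_k=\gamma_0(1+k/k_0)^{-a},\qquad k_0\ge1,
\end{equation}
has all three properties when $a\in(1/2,1]$ and $0<\gamma_0\le1/2$.

We fix a set $\Halt\subset\N$ that encodes the halting problem. It is recursively enumerable and its complement is not. We use the following two classical results.

\paragraph{Diophantine representation \citep{matiyasevich1993}.} There is an integer polynomial $P(J,n_1,\ldots,n_m)$ such that $J\in\Halt$ if and only if $P(J,\cdot)$ has a zero in the nonnegative integers.

\paragraph{Two counters suffice \citep[Chapter 14]{minsky1967}.} A \emph{two-counter machine} is a finite program acting on two nonnegative integers. An instruction may increment a counter, decrement a positive counter, branch on whether a counter is zero, branch on a fair coin, or halt. On input $J\in\N$ the counters start at $(J,0)$. Every Turing machine is simulated by such a machine, under a computable encoding of inputs and with the same halting probability. Minsky treats machines without coins, and then the simulation uses none. A coin flip changes only the control state, so it passes through his simulation unchanged.

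\section{General Noise on a Quadratic Objective}\label{section-noise}

We begin with the simplest objective and place all of the difficulty in the noise. The second moment of a polynomial stochastic gradient is continuous, so it lies within the noise model of \citet{patel2021}.

\begin{theorem}\label{theorem-noise}
There are $p,N\in\N$ and an algorithm that maps each $J\in\N$ to a polynomial problem on $\R^p$ with $N$ losses of degree at most three and with $F(\theta)=\frac12\norm{\theta}^2$, such that the following holds. Let $\norm{\theta_0}\le1$, and let $\{\gamma_k\}$ satisfy \cref{P1,P2,P3}.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item If $J\notin\Halt$, then every sample path stays in a compact set depending only on $J$, and $\theta_k\to0$ with probability one.
\item If $J\in\Halt$, then $\Prb{\Div}>0$.
\end{enumerate}
In particular, stability is undecidable for each such choice of $\theta_0$ and $\{\gamma_k\}$.
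\end{theorem}

\begin{proof}
The lemmas cited here are proved in \cref{section-analysis-noise}. A small gradient step on the squared distance to a subspace is a convex combination of the identity and an orthogonal projection. A convex set that is invariant under the projections therefore traps SGD for all small learning rates, with no discretization error. \Cref{lemma-matrices,lemma-projections} construct projections whose products carry a given point into a half-space $\{e'\theta<0\}$ exactly when $J\in\Halt$.

We then add the loss $(e'\theta)^3/3$. It acts as one more partial projection when $e'\theta\ge0$, and it causes blow-up when $e'\theta<0$. Pairing each loss with a complement makes the average $\frac12\norm{\theta-\theta^*}^2$. \Cref{lemma-trapped,lemma-escape} prove the two statements for $\norm{\theta_0-\theta^*}\le\varrho$, where $\theta^*$ and $\varrho$ are rational and computable from $J$. Finally, replace each loss $f$ by $\varrho^{-2}f(\theta^*+\varrho\,\cdot)$. This change of variables commutes with \eqref{eqn-sgd} and gives the stated normalization.
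\end{proof}

The stable instances correspond to programs that do \emph{not} halt. Hence stability cannot always be confirmed even by an unbounded search.

\begin{corollary}\label{corollary-certificates}
Consider an algorithm that need not terminate, and that accepts a polynomial problem only if SGD with $\theta_0=0$ and $\gamma_k=1/(k+2)$ is stable on it. Then it fails to accept some problem from the first case of \cref{theorem-noise}.
\end{corollary}

\begin{proof}
Otherwise it would accept the problem for $J$ exactly when $J\notin\Halt$, and the complement of $\Halt$ would be recursively enumerable.
\end{proof}

\Cref{corollary-certificates} covers a search through polynomial Lyapunov functions of all degrees, through all bounded semialgebraic invariant sets, or through all proofs in a sound, effectively axiomatized theory.

\begin{remark}
The degree in \cref{theorem-noise} cannot be lowered. If all losses have degree at most two and $F$ is coercive, then $F$ is a strongly convex quadratic and $\dot f$ grows at most linearly. SGD then converges with probability one under \cref{P1,P2} \citep{robbins1971}.
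\end{remark}

\section{Local Smoothness and Universal Computation}\label{section-smoothness}

We now keep the noise benign and give up global smoothness. A \emph{positive definite form} is a homogeneous polynomial that is positive away from the origin. Suppose that all losses are such forms, of a common degree $d$. Euler's identity gives $\theta'\dot f(\theta,x)=d\,f(\theta,x)$. Thus the origin is the only stationary point of $F$ and of each loss, and every gradient flow converges to it. By homogeneity, $\norm{\dot f(\theta,x)}\le C\norm{\dot F(\theta)}$ for a constant $C$. Such a problem satisfies every assumption on the problem in \citet{patel2021} except, when $d>2$, global H\"older continuity.

\begin{theorem}\label{theorem-universal}
For every two-counter machine there are an even integer $d>8$, a rational $\beta\in(0,1)$, and positive definite forms $f(\cdot,0),f(\cdot,1)$ of degree $d$ on $\R^7$, with rational coefficients, such that the following holds. Let $J\in\N$ and
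\[
\xi^J=(1,\,0,\,\beta^3,\,\beta^{2J+3},\,\beta^{J+3},\,\beta^{J+3},\,\beta^3).
\]
Suppose that $\{\gamma_k\}$ satisfies \cref{P1}, and that
\begin{equation}\label{eqn-slow}
\norm{\gamma_0^{1/(d-2)}\theta_0-\xi^J}<\beta^{2J+6},
\qquad
\delta_k:=1-\frac{\gamma_{k+1}}{\gamma_k}\le\frac{\beta^5}{J+\sqrt k}\quad\text{for all }k\ge0.
\end{equation}
Then the machine can be run on input $J$, with its coins read from the samples $\{X_k\}$, so that on every sample path:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item If the machine halts, then $\theta_k\to0$.
\item If it does not halt, then $\frac12\le\gamma_k^{1/(d-2)}\norm{\theta_k}\le2$ for all $k$.
\end{enumerate}
In particular, if $\gamma_k\to0$, then $1-\Prb{\Div}$ is the halting probability. If the machine uses no coins, then the two forms coincide.
\end{theorem}

\begin{proof}
The lemmas cited here are proved in \cref{section-analysis-smoothness}. By homogeneity, $\xi_k=\gamma_k^{1/(d-2)}\theta_k$ follows SGD with unit learning rate, up to a relative error of at most $\delta_k$ per step. Two coordinates form a clock, which follows an attracting cycle of period four (\cref{lemma-clock}). As the learning rate falls, the clock makes $\norm{\theta_k}$ grow just enough to compensate. One coordinate stores the control state. Four coordinates store counters, with the value $n$ represented by $\beta^n$.

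The errors $\delta_k$ need not be summable, so the counters drift and must be repaired. \Cref{lemma-automaton} reorganizes the machine so that each counter regularly returns to zero, where a polynomial map can repair it. \Cref{lemma-forms} supplies the losses. \Cref{lemma-tracking} shows that SGD tracks the machine until it halts, which gives the second statement. \Cref{lemma-halting} gives the first.
\end{proof}

The forms do not depend on the schedule. For $a\in[0,1]$, the schedule \eqref{eqn-power} has $\delta_k\le1/(k+k_0)$. Since $\beta^{-5}\sqrt k\le k+\beta^{-10}$, it satisfies the second condition in \eqref{eqn-slow} whenever
\begin{equation}\label{eqn-offset}
k_0\ge J\beta^{-5}+\beta^{-10}.
\end{equation}
Without noise, this offset can be removed.

\begin{corollary}\label{corollary-gd}
There is a positive definite form $F$ on $\R^7$, with rational coefficients, such that the following holds for each rational $a\in[0,1]$. No algorithm decides, given $\theta_0\in\mathbb Q^7$, whether the iteration $\theta_{k+1}=\theta_k-(k+1)^{-a}\dot F(\theta_k)$ converges to $0$. For $a>0$, this remains true under the promise that either $\theta_k\to0$ or $\norm{\theta_k}\to\infty$.
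\end{corollary}

\begin{proof}
Apply \cref{theorem-universal} to a universal machine without coins. Given $J$, choose an integer $k_0$ satisfying \eqref{eqn-offset}. From index $k_0-1$ on, the schedule has the form \eqref{eqn-power}.

Each map $\theta\mapsto\theta-\gamma\dot F(\theta)$ with $\gamma>0$ is onto, because a maximizer of $\frac12\norm{\theta}^2-\gamma F(\theta)-y'\theta$ is a preimage of $y$. Hence the initial points for which $\norm{\gamma_{k_0-1}^{1/(d-2)}\theta_{k_0-1}-\xi^J}<\beta^{2J+6}$ form a nonempty open set. A strict inequality between computable reals can be verified in finite time, so a parallel search finds a rational point of this set. From that point the iterates converge to $0$ exactly when the machine halts on $J$. If it does not halt and $a>0$, they diverge.
\end{proof}

\section{The Exact Complexity of Stability}\label{section-complexity}

A \emph{rational instance} consists of a polynomial problem with coercive $F$, a rational $\theta_0$, and a schedule \eqref{eqn-power} with rational parameters and $a\in(1/2,1]$. A real number is \emph{lower semicomputable} if it is the supremum of a computable sequence of rationals. A property is in $\Pi^0_2$ if it can be written as ``for every $i$ there is a $j$ such that a decidable relation holds''. It is \emph{complete} if, in addition, every property in $\Pi^0_2$ reduces to it computably.

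\begin{theorem}\label{theorem-complexity}
For rational instances, the following statements hold.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Stability is $\Pi^0_2$-complete. It is already complete for one fixed pair of positive definite forms on $\R^7$, with only $\theta_0$ and $k_0$ varying.
\item $\Prb{\sup_k\norm{\theta_k}<\infty}=1-\Prb{\Div}$, and the values taken by this probability are exactly the lower semicomputable numbers in $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
\Cref{lemma-capture} gives the identity in the second statement. It also gives a sequence of rationals $\{r_j\}$, computable from the instance, with $\sup_jr_j=1-\Prb{\Div}$. Stability means that for every $i$ there is a $j$ with $r_j>1-1/i$, so it is in $\Pi^0_2$.

Now apply \cref{theorem-universal} to a universal machine with coins. Take $\gamma_0=1$, $a=1$, $\theta_0=\xi^J$, and $k_0$ as in \eqref{eqn-offset}. This computably turns any randomized program into a rational instance for which $1-\Prb{\Div}$ is the halting probability.

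For hardness we use the reduction of \citet{kaminski2015}. The question of whether a deterministic program halts on every input is $\Pi^0_2$-complete \citep{soare1987}. Draw an input $n\in\N$ with probability $2^{-n}$ and run the program on it. The result halts with probability one exactly when the original program halts on every input.

Finally, let $r=\sup_jr_j\in[0,1]$ for a computable sequence $\{r_j\}$. Draw the binary digits of a uniform variable $U$, and halt once they certify that $U<r_j$ for some $j$. This program halts with probability $r$.
\end{proof}

\section{Conclusion}\label{section-conclusion}

On a coercive objective, global smoothness and expected smoothness together guarantee that SGD is stable. If either is dropped, stability from a given initial point becomes undecidable, already for polynomial losses. The sufficient conditions sought by \citet{patel2021} can therefore always be extended, but they cannot be completed to an effective criterion. \Cref{theorem-universal} also explains why little can be said in general about the divergence event: on it, SGD may be carrying out an arbitrary computation.

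\subsection*{Limitations}

Our results assume exact arithmetic, and our problems are constructed for the purpose. In \cref{theorem-noise} the dimension is large, and the probability of divergence may be extremely small. In \cref{theorem-universal} the degree is large, and the initial point must be of size $\gamma_0^{-1/(d-2)}$. We do not address stability from all points of $\R^p$ simultaneously.

\subsection*{Future Work}

The clock of \cref{lemma-clock} exists in degree four, and we do not know whether \cref{theorem-universal} holds for quartic forms in a higher dimension. We also do not know whether stability is decidable when every loss is convex.

\appendix
\crefalias{section}{appendix}

\section{Technical Lemmas}

The first lemma is an effective version of a classical localization argument \citep[see][Chapters 4 and 5]{kushner2003}.

\begin{lemma}\label{lemma-capture}
For a rational instance, with probability one the iterates are either bounded or diverge to infinity. Moreover, $1-\Prb{\Div}$ is the supremum of a sequence of rationals computable from the instance.
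\end{lemma}

\begin{proof}
Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For $L\in\N$, put $V_L=\psi(F-L)$. Outside the compact set $\{F\le L+1\}$, the function $V_L$ takes its maximal value $1$. An integer radius containing this set can be found by Tarski's procedure. From it we can compute a global Lipschitz constant for the gradient of $V_L$, and a bound for $\norm{\dot f}$ on the set.

The gradient of $V_L$ is a nonnegative multiple of $\dot F$. Taylor's formula therefore gives a computable $C_L$ such that
\[
\E{V_L(\theta-\gamma\dot f(\theta,X))}\le V_L(\theta)+C_L\gamma^2
\]
on the set. Outside the set this inequality is trivial. Hence $Y_k=V_L(\theta_k)+C_L\sum_{j\ge k}\gamma_j^2$ is a nonnegative supermartingale, and $V_L(\theta_k)$ converges with probability one. Off $\Div$, there is an $L$ such that $V_L(\theta_k)=0$ infinitely often. The limit is then $0$, and the iterates are bounded.

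On $\Div$ we have $Y_k\to1$. By Fatou's lemma, $\Prb{\Div\cap\{F(\theta_k)<L\}}\le C_L\sum_{j\ge k}\gamma_j^2$. This shows that the left side of
\[
1-\Prb{\Div}=\sup_{L,k}\Big\{\Prb{F(\theta_k)<L}-C_L\sum_{j\ge k}\gamma_j^2\Big\}
\]
is at least the right side. For the reverse inequality, use $\Prb{F(\theta_k)<L}\ge\Prb{\sup_jF(\theta_j)<L}$, let $k\to\infty$, and then let $L\to\infty$.

The iterate $\theta_k$ takes finitely many computable values, so $\Prb{F(\theta_k)<L}$ can be approximated from below. The tail sums are computable. The result follows.
\end{proof}

\begin{remark}
We do not use the Capture Theorem of \citet{patel2021}. Its proof controls the exits from a ball that overshoot by a fixed amount. It does not exclude infinitely many exits with shrinking overshoots.
\end{remark}

\begin{lemma}\label{lemma-gram}
From a rational positive definite $n\times n$ matrix $A$, one can compute a rational $4n\times n$ matrix $B$ with $B'B=A$.
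\end{lemma}

\begin{proof}
Gaussian elimination gives $A=\sum_{i=1}^nt_ib_ib_i'$ with rational vectors $b_i$ and positive rationals $t_i$. By Lagrange's theorem, $t_i=\sum_{j=1}^4t_{ij}^2$ with rational $t_{ij}$. Take the vectors $t_{ij}b_i'$ as the rows of $B$.
\end{proof}

\section{Analysis of the General Noise Case}\label{section-analysis-noise}

We pass from a Diophantine equation to matrix products, then to orthogonal projections, and then to losses. Every vector, matrix and parameter that enters the losses is rational and computable from $J$. No dimension depends on $J$.

\subsection{From Equations to Matrix Products}

We write $x\in\R^\nu$ as $(x_0,\tilde x)$ with $x_0\in\R$. Encoding polynomials by Kronecker products is standard \citep[see][]{bell2008}. We need a version that also tolerates transposes.

\begin{lemma}\label{lemma-matrices}
One can compute matrices $V_i=\diag(1,\tilde V_i)$ with $\norm{\tilde V_i}\le1$ for $1\le i\le m$, a vector $x^\circ=(1,\tilde x^\circ)$, and a linear form $\lambda(x)=x_0+\tilde\ell'\tilde x$ with $\norm{\tilde\ell}\ge1$, such that the following holds. Let $\mathcal M$ be the set of finite products of the $V_i$ and $V_i'$, including the identity.
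\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item If $J\notin\Halt$, then $\lambda(Vx^\circ)\ge0$ for all $V\in\mathcal M$.
\item If $J\in\Halt$, then $\lambda(Vx^\circ)<0$ for some product $V$ of the $V_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the matrix of the map $(t_1,t_2,t_3)\mapsto(t_1,t_2+t_3,t_3)$, so that $\norm U\le2$. Both $U$ and $U'$ preserve the set of vectors $(1,n,t)$ with nonnegative integers $n,t$. Also, $U^n(1,0,1)=(1,n,1)$.

Let $r\ge1$ bound the degree of $2P^2-1$ in each $n_i$. Consider Kronecker products with $m$ groups of $r$ factors. Let $A_i$ have the factor $U/2$ throughout group $i$ and the identity elsewhere, and let $\alpha=(1,0,1)^{\otimes mr}$. Every product $A$ of the $A_i$ and $A_i'$ maps $\alpha$ to a positive multiple of $\bigotimes_i(1,n_i,t_i)^{\otimes r}$, for some nonnegative integers $n_i,t_i$. Every tuple $(n_1,\ldots,n_m)$ is attained, by $A=\prod_iA_i^{n_i}$.

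Each monomial of degree at most $r$ in each $n_i$ is a coordinate of this tensor. Hence there is an integer vector $b$ such that $b'A\alpha$ is always a positive multiple of $2P(J,n)^2-1$. This number is negative exactly when $P(J,n)=0$. Put $V_i=\diag(1,1,A_i)$, $x^\circ=(1,1,\alpha)$ and $\tilde\ell=(-1,b)$. Then $\lambda(Vx^\circ)=b'A\alpha$ for corresponding products $V$ and $A$.
\end{proof}

\subsection{From Matrix Products to Projections}

Projections are symmetric, so reading the sign of $\lambda$ disturbs the state that is being read. The coordinate $x_0$ makes this harmless. After one reading it dominates the other coordinates, and all later readings are nonnegative.

\begin{lemma}\label{lemma-projections}
One can compute orthogonal projections $\Pi_0,\ldots,\Pi_{m+2}$ on some $\R^p$, a unit vector $e$, points $\theta^\circ,\theta^*$ and a radius $\varrho>0$ such that the following holds, with $\Pi_*=I-ee'$.
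\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item If $J\notin\Halt$, then there is a closed convex set $\mathcal C\subset\{e'\theta\ge0\}$ that is invariant under $\Pi_0,\ldots,\Pi_{m+2},\Pi_*$, and that contains $\theta^\circ$ and the ball $\{\norm{\theta-\theta^*}\le\varrho\}$.
\item If $J\in\Halt$, then $e'\Pi\theta^\circ<0$ for some product $\Pi$ of $\Pi_0,\ldots,\Pi_{m+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $K\ge\max\{\norm{\tilde\ell},\norm{\tilde x^\circ}\}$. Put
\[
\mu=\frac1{4K^2},\qquad D=\diag(1,\mu I),\qquad \ell=(\mu,\tilde\ell),
\]
so that $\ell'Dx=\mu\lambda(x)$. Let $G$ be a symmetric block matrix with indices $0,\ldots,m+2$ of size $\nu$ and one index $*$ of size one. Its only nonzero blocks are
\[
G_{i,0}=V_i,\quad G_{m+1,i}=I\quad(1\le i\le m),\qquad G_{0,m+1}=I,\quad G_{m+2,0}=D,\quad G_{m+2,*}=\ell,
\]
and their transposes. Take a rational $\eta>0$ with $\eta\norm G<1$. By \cref{lemma-gram}, $I+\eta G=B'B$ for a rational matrix $B=[E_0,\ldots,E_{m+2},e]$. Each $E_i$ has orthonormal columns, and $\norm e=1$. Set $\Pi_i=E_iE_i'$ and $\theta^\circ=E_0x^\circ$.

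For $1\le i\le m$ we have
\[
\Pi_0\Pi_{m+1}\Pi_iE_0x=\eta^3E_0V_ix,\qquad e'\Pi_{m+2}E_0x=\eta^2\mu\lambda(x).
\]
With \cref{lemma-matrices}, this proves the second statement.

\emph{Two cones.} Define
\begin{align*}
\mathcal G&=\{x:\ \norm{\tilde x}\le Kx_0,\ \ \lambda(Vx)\ge0\text{ for all }V\in\mathcal M\},\\
\mathcal R&=\{(I-t\ell\ell')Dg:\ g\in\mathcal G,\ \ 0\le t\le\norm\ell^{-2}\}.
\end{align*}
The cone $\mathcal G$ is invariant under $\mathcal M$. It contains $\mathcal G_0=\{K\norm{\tilde x}\le x_0\}$, and it contains $x^\circ$ if $J\notin\Halt$. The cone $\mathcal R$ contains $D\mathcal G$, and $\ell'h\ge0$ for all $h\in\mathcal R$. It is invariant under $I-\eta^2\ell\ell'$, because $\eta\norm\ell<1$.

We also have $D\mathcal R\subset\mathcal G_0$. Indeed, if $h=(I-t\ell\ell')Dg\in\mathcal R$, then
\[
\norm{h-Dg}\le\ell'Dg/\norm\ell\le\mu(1+K^2)g_0\le g_0/2.
\]
Hence $h_0\ge g_0/2$ and $\norm{\tilde h}\le\mu Kg_0+g_0/2\le\frac32h_0$. It follows that $K\mu\norm{\tilde h}\le h_0$.

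\emph{An invariant set.} Write $E=E_{m+2}$, and let
\[
\mathcal S=\{\theta:\ E_i'\theta\in\mathcal G\text{ for }0\le i\le m+1,\ \ E'\theta\in\mathcal R,\ \ E'\Pi_*\theta\in\mathcal R,\ \ e'\theta\ge0\}.
\]
This set is invariant under $\Pi_*$, because $E_i'e=0$ for $i\le m+1$. For the other projections, it suffices to check that $E_i\mathcal G\subset\mathcal S$ for $i\le m+1$ and that $E\mathcal R\subset\mathcal S$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Let $\theta=E_ig$ with $g\in\mathcal G$ and $i\le m+1$. For $j\le m+1$, the vector $E_j'\theta$ is a nonnegative multiple of $Vg$ for some $V\in\mathcal M$. Also $e'\theta=0$, and $E'\Pi_*\theta=E'\theta\in\{0,\eta Dg\}$.
\item Let $\theta=Eh$ with $h\in\mathcal R$. For $j\le m+1$, we have $E_j'\theta\in\{0,\eta Dh\}$. Also $E'\theta=h$, $E'\Pi_*\theta=(I-\eta^2\ell\ell')h$, and $e'\theta=\eta\ell'h\ge0$.
\end{itemize}
In both cases $\theta\in\mathcal S$. Let $\mathcal C$ be the closed convex hull of $\mathcal S$. It is invariant, it lies in $\{e'\theta\ge0\}$, and it contains $\theta^\circ$ if $J\notin\Halt$.

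\emph{An interior point.} The vector $\iota=(1,0,\ldots,0)$ is interior to the explicit cones $\mathcal G_0\subset\mathcal G$ and $D\mathcal G_0\subset\mathcal R$. Choose a rational $\varepsilon>0$ such that $\iota-\varepsilon\eta\ell$ is also interior to $D\mathcal G_0$. Since $B$ has full column rank, we can solve for a rational $\theta^*$ with $e'\theta^*=\varepsilon$ and $E_i'\theta^*=\iota$ for all $i\le m+2$. Then $E'\Pi_*\theta^*=\iota-\varepsilon\eta\ell$. All the conditions that define $\mathcal S$ hold at $\theta^*$ with a computable margin, and this gives $\varrho$.
\end{proof}

\subsection{Behavior of the Iterates}

Consider the $m+5$ polynomials
\[
g_i(\theta)=\tfrac12\norm{\theta-\Pi_i\theta}^2\quad(0\le i\le m+2),\qquad
g_\circ(\theta)=\tfrac12\norm{\theta-\theta^\circ}^2,\qquad
g_*(\theta)=\tfrac13(e'\theta)^3.
\]
Choose a rational $R\ge\max\{1,\norm{\theta^\circ},\norm{\theta^*}+\varrho\}$. Then choose a rational $\kappa\in(0,1/R]$ such that $\kappa\norm{\dot g(\theta)}\le\varrho$ for each of these polynomials $g$ and all $\norm\theta\le R$. Our $N=2(m+5)$ losses are the pairs
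\[
\kappa g(\theta)\qquad\text{and}\qquad\norm{\theta-\theta^*}^2-\kappa g(\theta).
\]
Their average is $\frac12\norm{\theta-\theta^*}^2$. In the next two lemmas, \cref{P1,P2,P3} hold.

\begin{lemma}\label{lemma-trapped}
If $J\notin\Halt$ and $\norm{\theta_0-\theta^*}\le\varrho$, then $\norm{\theta_k}\le R$ on every sample path, and $\theta_k\to\theta^*$ with probability one.
\end{lemma}

\begin{proof}
The convex set $\mathcal K=\mathcal C\cap\{\norm\theta\le R\}$ is invariant under all of the projections. It contains $\theta^\circ$ and the ball of radius $\varrho$ about $\theta^*$. A step from $\theta\in\mathcal K$ with learning rate $\gamma\le1/2$ leads to $(1-t)\theta+t\bar\theta$, where $t$ and $\bar\theta$ are as follows.
\[
\begin{array}{c|cccc}
\text{loss}&\kappa g_i&\kappa g_\circ&\kappa g_*&\norm{\theta-\theta^*}^2-\kappa g\\ \hline
t&\gamma\kappa&\gamma\kappa&\gamma\kappa\,e'\theta&2\gamma\\
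\bar\theta&\Pi_i\theta&\theta^\circ&\Pi_*\theta&\theta^*+\kappa\dot g(\theta)/2
\end{array}
\]
In each case $t\in[0,1]$ and $\bar\theta\in\mathcal K$. So the iterates stay in $\mathcal K$, where the stochastic gradients are bounded. Consequently,
\[
\E{\norm{\theta_{k+1}-\theta^*}^2\mid X_1,\ldots,X_k}\le(1-2\gamma_k)\norm{\theta_k-\theta^*}^2+C\gamma_k^2.
\]
By the theorem of \citet{robbins1971}, with probability one $\norm{\theta_k-\theta^*}^2$ converges and $\sum_k\gamma_k\norm{\theta_k-\theta^*}^2<\infty$. By \cref{P1}, the limit is zero.
\end{proof}

\begin{lemma}\label{lemma-escape}
If $J\in\Halt$, then $\Prb{\Div}>0$ for every $\theta_0$.
\end{lemma}

\begin{proof}
Write $y_k=e'\theta_k$. Call a time $k$ \emph{good} if $|y_k|\ge\exp(k^2)$ and $\norm{\theta_k}\le2|y_k|$. We first prescribe samples that lead to a good time.

Note that $\prod_{j\ge k}(1-\kappa\gamma_j)=0$ for every $k$. Hence repeating the loss $\kappa g_\circ$ brings the iterate arbitrarily close to $\theta^\circ$, and repeating $\kappa g_i$ brings any point arbitrarily close to its image under $\Pi_i$. By \cref{lemma-projections}, some finite sequence of samples leads to $y_k<0$.

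From then on, repeat the loss $\kappa g_*$. This leaves $\Pi_*\theta_k$ fixed, and $y_{k+1}=(1+u_k)y_k$ with $u_k=\kappa\gamma_k|y_k|$. Since
\[
\frac1{|y_k|}-\frac1{|y_{k+1}|}=\frac{\kappa\gamma_k}{1+u_k}
\]
and $\sum_k\gamma_k=\infty$, the sequence $\{u_k\}$ is unbounded. By \cref{P3}, $u_{k+1}\ge u_k^2/2$. Once $u_k\ge4$, the growth is therefore doubly exponential, and all sufficiently large times are good. We prescribe the samples up to such a time $n$, which we may take as large as we like. This has probability $N^{-n}$.

Two of the $N$ losses are cubic. Consider the event that, for every $k\ge n$, some step with index in $[k,k+k^{1/4}]$ uses a cubic loss. This event is independent of the first $n$ samples. Its complement has probability at most $\sum_{k\ge n}(1-2/N)^{k^{1/4}}$, which is less than $1$ for large $n$.

On this event, let $k\ge n$ be good, and let $l\le k+k^{1/4}$ be the first cubic step from $k$ on. The other losses satisfy $\norm{\dot f(\theta,x)}\le C(1+\norm\theta)$. \Cref{P1,P2} give $\gamma_k\le Ck^{-1/2}$, so $\sum_{j=k}^{l-1}\gamma_j\le Ck^{-1/4}$. For large $n$, Gronwall's inequality yields $\norm{\theta_j-\theta_k}\le|y_k|/2$ for $k\le j\le l$. Next,
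\[
\theta_{l+1}=\pm\kappa\gamma_ly_l^2\,e+O(|y_k|),\qquad
\kappa\gamma_ly_l^2\ge\kappa\gamma_02^{-l-2}y_k^2\ge2\exp(k^2/2)|y_k|.
\]
For large $n$, it follows that $l+1$ is good. By induction there are infinitely many good times. Between a good time $k$ and the next one constructed, we have $\norm{\theta_j}\ge\exp(k^2)/2$. Hence $\Div$ occurs.
\end{proof}

\section{Analysis of the Local Smoothness Case}\label{section-analysis-smoothness}

We first reorganize the machine. We then build the clock and the losses, and finally we follow the iterates. Representing counters by powers is a standard device \citep[see][]{henzinger1998}. So is the use of contracting maps to correct errors in an analog simulation \citep[see][]{graca2008}.

\subsection{A Normal Form for the Machine}

An \emph{automaton} has a state $q\in\{1,\ldots,S\}$ and four counters $n_1,\ldots,n_4\ge0$. The state $S$ means that it has halted. Let $\zeta\in\{0,1\}^4$ be its zero pattern, so that $\zeta_i=1$ exactly when $n_i=0$. For $q<S$, a table assigns to each $(q,\zeta)$ and each bit $x$ a new state $q^+$ and increments $\Delta\in\{-1,0,1\}^4$, with $\Delta_i\ge0$ if $\zeta_i=1$. At step $k$ the bit is $X_{k+1}$. We denote the configuration at time $k$ by $(q_k,n_k)$, and we set
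\[
W_k=\sum_{i=1}^42^{-n_{k,i}}.
\]

\begin{lemma}\label{lemma-automaton}
For every two-counter machine there is an automaton that, started from $q_0=1$ and $n_0=(2J,J,J,0)$, simulates the machine on input $J$. Its table does not depend on $x$ if the machine uses no coins. Its run splits into rounds with the following properties, where $C_0$ is an absolute constant.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Each counter is zero at some step of every completed round.
\item Over the steps of any round, $\sum_kW_k\le C_0$ and $\sum_k(J+\sqrt k)^{-1}\le C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the rounds $j=J,J+1,\ldots$. Round $j$ starts with counters $(a+j,b+j,j,0)$, where $(a,b)$ are the counters of the machine. Each round executes one instruction, so $a,b\le j$.

A \emph{sweep} of a set $I\subset\{1,2,3\}$ decrements the counters in $I$ and increments counter $4$, all simultaneously, until some counter in $I$ is zero. It spends one step recording the zero pattern in the state. It then reverses the process until counter $4$ is zero, and spends one step leaving.

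A round sweeps $\{1\}$, $\{2\}$, $\{1,3\}$ and $\{2,3\}$, which gives the first statement. The last two sweeps reveal whether $a=0$ and whether $b=0$. One further step executes the instruction, using the current bit if a coin is needed. A final step increments counters $1$, $2$ and $3$. The coins are read at times determined by the earlier samples, so they are independent and fair.

A round has at most $26j$ steps, and a completed round has at least $j$. During a sweep, a moving counter takes each value at most twice, so it contributes at most $4$ to $\sum_kW_k$. A counter that is not moving is at least $j$, so it contributes at most $26j2^{-j}$. This bounds the first sum. Round $j$ starts no earlier than time $(j-J)^2/2$. Hence $J+\sqrt k\ge j/2$ throughout the round, and the second sum is at most $52$.
\end{proof}

\subsection{The Clock}

For an even $d\ge4$ and $z\in\R^2$, let
\[
Q(z)=\norm z^{d-4}\Big[\frac{\norm z^4}{d}-z_1z_2(z_1^2-z_2^2)+\frac A2z_1^2z_2^2\Big],\qquad A=\frac{(d-1)^2}{d-2}.
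\]
Let $T(z)=z-\dot Q(z)$. Let $\mathsf R(z_1,z_2)=(-z_2,z_1)$ be the quarter turn, and let $\bar z=(1,0)$.

\begin{lemma}\label{lemma-clock}
$Q$ is a positive definite form, and $T$ commutes with $\mathsf R$. There is a norm $\norm\cdot_*$ such that, for all $z$ near $\bar z$,
\[
\norm{\mathsf R^{-1}T(z)-\bar z}_*\le\tfrac12\norm{z-\bar z}_*.
\]
\end{lemma}

\begin{proof}
With $a=z_1^2-z_2^2$ and $b=z_1z_2$, the bracket equals $a^2/d-ab+(4/d+A/2)b^2$. This is positive definite because $A>d$. The quarter turn changes the signs of both $a$ and $b$, so it preserves $Q$ and commutes with $T$.

We have $Q(1,t)=1/d-t+(1+A)t^2/2+O(t^3)$. With Euler's identity, this gives $\dot Q(\bar z)=(1,-1)$, so that $T(\bar z)=\mathsf R\bar z$. It also shows that the Jacobian of $T$ at $\bar z$ is
\[
M=\begin{pmatrix}2-d&d-1\\ d-1&-A\end{pmatrix}.
\]
The choice of $A$ makes $M$ singular. Since $M$ is symmetric and $\mathsf R^{-1}$ is skew-symmetric, $\mathsf R^{-1}M$ has trace zero. It is therefore nilpotent, and its operator norm is at most $1/4$ for a suitable norm on $\R^2$. Taylor's formula completes the proof.
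\end{proof}

\subsection{The Losses}

Write $w=(s,c_1,\ldots,c_4)\in\R^5$. A configuration $(q,n)$ will be represented by $w\approx(q,\beta^{n_1},\ldots,\beta^{n_4})$. For small $\beta$, this point is close to the \emph{node} $v=(q,\zeta)$. Let $\mathcal V=\{1,\ldots,S\}\times\{0,1\}^4$ be the set of nodes.

Call a polynomial \emph{even} if it is a polynomial in the squares of the coordinates. These squares separate the nodes. So for each $v\in\mathcal V$ there is an even rational polynomial $L_v$ that equals $1$ at $v$ and $0$ at the other nodes. Put
\[
\chi_v=1-(1-L_v^{12})^{12},\qquad
\chi=\sum_{\zeta}\chi_{(S,\zeta)},\qquad
\Xi(w)=\prod_{v\in\mathcal V}\Big(\sum_{i=1}^5(w_i^2-v_i^2)^2\Big)^m.
\]
Then $\chi_v-1$ vanishes to order at least $12$ at $v$, and $\chi_v$ does so at the other nodes. Choose $m\ge6$ so large that $d:=\deg\Xi=4m|\mathcal V|$ is at least $4+2\max_v\deg\chi_v$. We use this $d$ in the clock.

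From now on, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on the objects chosen so far. They do not depend on $\beta$, $J$ or the schedule. The rational number $\beta$ is taken sufficiently small in terms of them.

Let $\rho(t)=t(3-t^2)/2$. This polynomial is odd, and $\rho(t)=1+O((t-1)^2)$ near $1$. Fix a bit $x$ and a node $v=(q,\zeta)$. If $q=S$, let $h_{x,v}=0$. Otherwise let $(q^+,\Delta)$ be the entry of the table, and define $h_{x,v}:\R^5\to\R^5$ coordinatewise by
\[
s\mapsto q^+\rho(s/q),\qquad
c_i\mapsto\begin{cases}\beta^{\Delta_i}c_i&\text{if }\zeta_i=0,\\ \beta^{\Delta_i}\rho(c_i)&\text{if }\zeta_i=1.\end{cases}
\]
Since $h_{x,v}$ acts on each coordinate separately by an odd polynomial, there is an even polynomial $\phi_{x,v}$ of degree at most four with
\[
\dot\phi_{x,v}(w)=w-h_{x,v}(w).
\]
We choose its constant term so that
\begin{equation}\label{eqn-constant}
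d\,\phi_{x,v}(w)-w'\dot\phi_{x,v}(w)=0\qquad\text{at }w=(q,0,0,0,0).
\end{equation}
Its coefficients are rational and $O(\beta^{-1})$. For a unit vector $\omega\in\R^2$, let
\[
B_x(\omega,w)=(1-\chi(w))^2Q(\omega)+\frac{\chi(w)^2}d+\Xi(w)+\beta^6\sum_{v\in\mathcal V}\chi_v(w)\phi_{x,v}(w).
\]
For $\xi=(z,u)\in\R^2\times\R^5$ with $z\ne0$, define
\begin{equation}\label{eqn-loss}
f(\xi,x)=\norm z^d\,B_x\Big(\frac z{\norm z},\,w\Big),\qquad w=\frac u{\beta^3\norm z}.
\end{equation}
If the machine uses no coins, this does not depend on $x$.

\begin{lemma}\label{lemma-forms}
Formula \eqref{eqn-loss} defines a form of degree $d$ on $\R^7$ with rational coefficients. With $r(\xi)=\norm{(z,\beta^{-3}u)}$, it satisfies
\[
f(\xi,x)\ge c\,r(\xi)^d,\qquad\norm{\dot f(\xi,x)}\le C\beta^{-3}r(\xi)^{d-1}.
\]
\end{lemma}

\begin{proof}
Every monomial in $w$ that occurs in $B_x$ has even degree at most $d$. Those that multiply $Q(\omega)$ have degree at most $d-4$, and $\norm z^4Q(z/\norm z)$ is a quartic form. Hence $f$ is a form of degree $d$. As a form in $(z,\beta^{-3}u)$, it has coefficients of order $O(1)$, which gives the bound on the gradient.

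The first two terms of $B_x$ sum to at least a positive constant. The polynomial $\Xi$ is nonnegative, and its leading form is positive definite of degree $d$. So the first three terms sum to at least $c(1+\norm w^2)^{d/2}$. The last term is at most $C\beta^5(1+\norm w^2)^{d/2}$ in absolute value. This gives the lower bound for $z\ne0$, and continuity extends it to $z=0$.
\end{proof}

We next compute one unit step $(z^+,u^+)=\xi-\dot f(\xi,x)$. Fix a node $v=(q,\zeta)$, and write $\phi=\phi_{x,v}$ and $h=h_{x,v}$. Let $Q_v=Q$ if $q<S$, and let $Q_v(z)=\norm z^d/d$ if $q=S$. Then
\[
B_x(\omega,w)=Q_v(\omega)+\beta^6\phi(w)+R_1(w)Q(\omega)+R_2(w).
\]
Here $R_1$ and $R_2$ are even polynomials with $O(1)$ coefficients that vanish to order at least $12$ at $v$.

Suppose that $\frac12\le\norm z\le2$ and $D:=\norm{w-v}\le\frac12$. The gradients of $R_1$ and $R_2$ are then $O(D^{11})$. Their derivatives in $c_i$ are also $O(|c_i|D^{10})$. For $\zeta_i=1$ this holds because $c_i\ge1/2$, and for $\zeta_i=0$ it holds because the derivative is divisible by $c_i$. Differentiating \eqref{eqn-loss}, and writing $\mu=\norm z^{d-2}$, we obtain
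\begin{align}
z^+&=z-\dot Q_v(z)-\beta^6\mu\,[d\,\phi(w)-w'\dot\phi(w)]\,z+O(D^{11}),\label{eqn-zstep}\\
u^+&=\beta^3\norm z\,[(1-\mu)w+\mu h(w)+\tau],\label{eqn-ustep}
\end{align}
where $\norm\tau\le C\beta^{-6}D^{11}$ and the $c_i$-component of $\tau$ is $O(\beta^{-6}|c_i|D^{10})$.

\subsection{Behavior of the Iterates}

We now assume the hypotheses of \cref{theorem-universal}. Let $\xi_k=(z_k,u_k)=\gamma_k^{1/(d-2)}\theta_k$. By homogeneity,
\begin{equation}\label{eqn-rescaled}
\xi_{k+1}=\lambda_k[\xi_k-\dot f(\xi_k,X_{k+1})],\qquad
\lambda_k=(\gamma_{k+1}/\gamma_k)^{1/(d-2)}\in[1-\delta_k,1].
\end{equation}
Let $w_k=u_k/(\beta^3\norm{z_k})=(s_k,c_{k,1},\ldots,c_{k,4})$. We measure the errors of the clock, the state and the counters by
\[
\epsilon_k=\norm{\mathsf R^{-k}z_k-\bar z}_*,\qquad
\sigma_k=|s_k-q_k|,\qquad
\ell_{k,i}=\log\big(c_{k,i}/\beta^{n_{k,i}}\big).
\]
We also write $\mathcal E_k=\epsilon_k+\beta\sigma_k$.

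\begin{lemma}\label{lemma-tracking}
At every time $k$ up to and including the halting time, all $c_{k,i}$ are positive and
\begin{equation}\label{eqn-invariant}
\mathcal E_k\le\beta^4,\qquad\max_i|\ell_{k,i}|\le\beta.
\end{equation}
In particular, $\frac12\le\norm{\xi_k}\le2$ at these times.
\end{lemma}

\begin{proof}
By \eqref{eqn-slow}, $\epsilon_0\le C\beta^8$, $\sigma_0\le C\beta^5$ and $|\ell_{0,i}|\le C\beta^3$. Suppose that the claim holds at times $0,\ldots,k$ and that $q_k<S$. Then $\sigma_k\le\beta^3$ and $W_k\le4$.

If $n_{k,i}\ge1$, then $c_{k,i}\le C\beta2^{-n_{k,i}}$. If $n_{k,i}=0$, then $|c_{k,i}-1|\le C\beta$. So the distance $D$ from $w_k$ to the current node satisfies
\begin{equation}\label{eqn-distance}
D\le\sigma_k+C\beta W_k\le C\beta.
\end{equation}

\emph{The clock.} By \eqref{eqn-constant}, the bracket in \eqref{eqn-zstep} is $O(\beta^{-1}(\sigma_k+W_k))$. Let $\epsilon^+=\norm{\mathsf R^{-k-1}z^+-\bar z}_*$. \Cref{lemma-clock}, \eqref{eqn-rescaled} and \eqref{eqn-distance} give
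\[
\epsilon^+\le\tfrac12\epsilon_k+C\beta^5(\sigma_k+W_k),\qquad\epsilon_{k+1}\le\epsilon^++C\delta_k.
\]

\emph{The state.} The factor $\lambda_k$ cancels in $w_{k+1}$. By \eqref{eqn-ustep},
\begin{equation}\label{eqn-wstep}
w_{k+1}=\frac{\norm{z_k}}{\norm{z^+}}\,[(1-\mu)w_k+\mu h(w_k)+\tau].
\end{equation}
Here $\mu=1+O(\epsilon_k)$, and the prefactor is $1+O(\epsilon_k+\epsilon^+)$. By \eqref{eqn-distance}, $\norm\tau\le C\beta^4D$. The first coordinate of \eqref{eqn-wstep} therefore gives
\[
\sigma_{k+1}\le C(\epsilon_k+\epsilon^++\sigma_k^2+\beta^4D)\le C(\epsilon_k+\beta^3\sigma_k+\beta^5W_k).
\]
Combining this with the bound for the clock, we find for small $\beta$ that
\begin{equation}\label{eqn-contraction}
\mathcal E_{k+1}\le\tfrac34\mathcal E_k+C\beta^5W_k+C\delta_k.
\end{equation}
Since $\delta_k\le\beta^5$, it follows that $\mathcal E_{k+1}\le\frac34\beta^4+C\beta^5\le\beta^4$.

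\emph{The counters.} Let $h_i$ be the $c_i$-component of $h(w_k)$. Then $h_i\ge\beta c_{k,i}/2$. By \eqref{eqn-wstep} and \eqref{eqn-distance},
\[
\Big|\frac{c_{k+1,i}}{h_i}-1\Big|\le C(\beta^{-1}\epsilon_k+\epsilon^++\beta^{-7}D^{10})\le C\eta_k,
\qquad\eta_k:=\beta^{-1}\mathcal E_k+\beta^3W_k\le5\beta^3.
\]
In particular, $c_{k+1,i}>0$. If $n_{k,i}=0$, then $\rho(c_{k,i})=1+O(\beta^2)$. Consequently,
\begin{equation}\label{eqn-drift}
|\ell_{k+1,i}|\le
\begin{cases}
|\ell_{k,i}|+C\eta_k&\text{if }n_{k,i}>0,\\
C\beta^2+C\eta_k&\text{if }n_{k,i}=0.
\end{cases}
\end{equation}
The bounds \eqref{eqn-contraction} and \eqref{eqn-drift} hold in the same way at all earlier times.

Let $k_1\le k$ be the last time at which counter $i$ was zero, and let $k_1=0$ if there is none. By \cref{lemma-automaton}, the interval $[k_1,k]$ meets at most two rounds. On this interval, $\sum_jW_j\le C$, and \eqref{eqn-slow} gives $\sum_j\delta_j\le C\beta^5$. Summing \eqref{eqn-contraction} yields $\sum_j\mathcal E_j\le4\mathcal E_{k_1}+C\beta^5\le C\beta^4$. Hence $\sum_j\eta_j\le C\beta^3$. By \eqref{eqn-drift} and the initial bound, $|\ell_{k+1,i}|\le C\beta^2\le\beta$. This completes the induction.

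Finally, \eqref{eqn-invariant} gives $\norm{z_k}=1+O(\beta^4)$ and $\norm{u_k}=O(\beta^3)$, which proves the last assertion.
\end{proof}

\begin{lemma}\label{lemma-halting}
If the automaton halts, then $\theta_k\to0$, whatever the later samples are.
\end{lemma}

\begin{proof}
Let $k$ be the halting time. Then \eqref{eqn-invariant} and \eqref{eqn-distance} hold, and $\dot Q_v(z_k)=\mu z_k$ with $\mu=1+O(\beta^4)$. By \eqref{eqn-zstep}, $z^+=O(\beta^4)$. Since $h=0$, \eqref{eqn-ustep} gives $u^+=O(\beta^7)$. Hence $\norm{\xi_{k+1}}\le C_1\beta^4$ for a constant $C_1$.

On the ball $\{\norm\xi\le C_1\beta^4\}$ we have $r(\xi)\le C_1\beta$. Since $d>8$, \cref{lemma-forms} gives, for small $\beta$,
\[
\norm{\dot f(\xi,x)}^2\le C\beta^{d-8}r(\xi)^d\le f(\xi,x).
\]
By Euler's identity, $\norm{\xi-\dot f(\xi,x)}^2\le\norm\xi^2-f(\xi,x)$ on this ball. Since $\lambda_j\le1$, all later $\xi_j$ remain in the ball. In the original variables, for every $j>k$,
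\[
\norm{\theta_{j+1}}^2\le\norm{\theta_j}^2-\gamma_jf(\theta_j,X_{j+1})\le\norm{\theta_j}^2-c\gamma_j\norm{\theta_j}^d.
\]
So $\norm{\theta_j}$ is nonincreasing from then on, and by \cref{P1} its limit is zero.
\end{proof}

\end{document}
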